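# SHARP STRENGTH THRESHOLDS FOR LATENT DAG RECOVERY WITH MANY WEAK MULTI-TARGET INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

IV-CRL identifies a linear latent DAG from instruments that each shift one unknown latent variable. We determine the instrument strength needed when $K\to\infty$ uncorrelated, standardized instruments may each shift up to $r$ of $d>r$ latent variables. The latent and measured dimensions are fixed, and $r$ is known. Let $\kappa$ be the sample size times the total squared instrument effect. Under IV-CRL's peeling conditions, bounded fourth moments, and coverage of every $r$-set of targets, the DAG is recoverable once $\kappa\gg K^{1-1/(2r+2)}$. For $d\ge3$, no estimator improves this exponent in the worst case, and the obstruction already arises with uniformly random targets and signs.

For general patterns of allowed targets and bounded, nondegenerate random effects, we also find the threshold for rejecting a given nearby rival model. It is $K^{1-1/\nu}$, where $\nu$ is the lowest degree of a nonzero moment that the rival forbids. This lower bound requires $\nu\ge3$ or at least $K$ samples. With random signs, $\nu$ has a combinatorial formula for each edge.

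## 1 INTRODUCTION

Instruments can fix the latent coordinate system that observational data leave undetermined. IV-CRL (Anonymous, 2027) proves this at the population level when every instrument has one unknown target. It leaves open how recovery depends on instrument strength and what multi-target instruments cost. In genetics these questions arise together, because variants are numerous, individually weak, and often pleiotropic.

The classical benchmark is $\sqrt K$. With $K$ valid instruments for a known exposure, consistent inference is possible exactly when the concentration parameter grows faster than $\sqrt K$ (Chao & Swanson, 2005; Mikusheva & Sun, 2022). We show that with unknown targets, each additional target allowed per instrument raises the exponent.

The model is

$$Z=BZ+\Gamma W+\varepsilon,\qquad X=LZ+\eta,\tag{1}$$

with latent $Z\in\mathbb R^d$, measurements $X\in\mathbb R^p$, and instruments $W\in\mathbb R^K$. Put $M=L(I-B)^{-1}$, with columns $m_j$. Instrument $k$ has total effect $\theta_k=M\Gamma_k$, where $\Gamma_k$ is the $k$th column of $\Gamma$.

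IV-CRL clusters estimates of the $\theta_k$ to obtain $M$, then peels $M$ into $(B,L)$. When $\kappa\ll K$, a typical $\theta_k$ is smaller than its standard error, so evidence must be pooled across instruments.

Target restrictions say what to pool. If no instrument has more than $r$ targets, then in the correct basis every product of $r+1$ distinct coordinates of $\theta_k$ vanishes. A wrong basis can be rejected when some monomial containing such a product has a nonzero average. We prove that, for a nearby wrong basis, no other feature of the data gives a better rate.

This paper makes four contributions.

- **A sharp recovery threshold.** With at most $r$ targets per instrument, $d\ge3$, and the conditions of Section 2, the minimax threshold is $K^{1-1/(2r+2)}$ (Theorem 5). No instrument needs to have a single target.
- **An exact threshold for each nearby rival.** For nondegenerate random effects, the threshold is set by the first forbidden moment that fails to vanish, provided its degree is at least three or there are at least $K$ samples (Theorem 3).
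- **Different costs for detection and orientation.** With $r\ge2$ uniformly random targets and symmetric effects, testing a small fixed change in an edge has threshold $K^{1-1/(2r)}$. Testing the reversal of a small covered edge has threshold $K^{1-1/(2r+2)}$ (Proposition 4).
- **An information inequality for correlated designs.** Proposition 2 compares two bounded coefficient priors with matching moments. It makes the lower bounds valid with far fewer samples than instruments.

## 2 PROBLEM SETUP

We observe $n$ independent copies of $(X,W)$. The DAG has an edge $j\to i$ when $B_{ij}\neq0$. The quantities $d\ge2$, $p$, $B$ and $L$ are fixed, and $L$ has full column rank. As $K\to\infty$, the sample size $n$ and a total strength $g\in(0,1]$ may vary freely. Write

$$\kappa=ng^2,\qquad \rho_\nu=\kappa/K^{1-1/\nu}.$$

Euclidean norms of vectors and tensors are written $|\cdot|$, and operator norms $\|\cdot\|$. Constants $C$ never depend on $(n,K,g)$.

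A *target pattern* is a family $\Delta$ of subsets of $[d]$ that is closed under taking subsets. Its members are *allowed*, its maximal members are *facets*, and all other sets are *forbidden*. We assume throughout that $\Delta$ is *separating*: each $j$ lies in a facet, and the facets containing $j$ intersect in $\{j\}$.

Let $h\ge2$ be the largest size of a minimal forbidden set. The main example is $\Delta_r=\{F:|F|\le r\}$ with $1\le r<d$, for which $h=r+1$. IV-CRL uses $\Delta_1$. The pattern is known, but the targets of individual instruments are not.

For recovery we assume the following, with a constant $\Lambda$ and with $\xi=M\varepsilon+\eta$.

- **(B1)** *Moments:* $W$ and $\xi$ are centered and uncorrelated, $\mathrm{Cov}(W)=I_K$, $\mathbb E|\xi|^4\le\Lambda$, and $\mathbb E\langle v,W\rangle^4\le\Lambda|v|^4$ for all $v$.
- **(B2)** *Scale:* the singular values of $M$ lie in $[1/\Lambda,\Lambda]$, and $\sum_k|\Gamma_k|^2\le g^2$.
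- **(B3)** *Targets:* every $\Gamma_k$ has allowed support.
- **(B4)** *Coverage:* let $\phi$ be the number of facets. For every facet $F$ and all unit vectors $v_1,\dots,v_\phi\in\mathbb R^F$,
$$\sum_{k:\ \mathrm{supp}\,\Gamma_k\subseteq F}\ \min_i\langle v_i,\Gamma_k\rangle^2\ge g^2/\Lambda.$$

For $\Delta_1$, (B4) says that each row of $\Gamma$ has squared norm at least $g^2/\Lambda$. Strength may be spread across instruments very unevenly.

IV-CRL's peeling has parameters $s,q$ and proceeds in rounds. Each unresolved node $j$ seeks a smallest set $T$ of at most $q$ nodes resolved in earlier rounds, and a vector $\beta$, with $\|m_j-M_T\beta\|_0\le s$. If these exist, they become the children and edge coefficients of $j$. We call $(B,L)$ *peelable* if every such choice is unique and the output is $B$. This is equivalent to conditions P1–P3 of Anonymous (2027, Theorem 2).

Our lower bounds use a *reference design*. The coordinates of $W$ are independent, standardized and uniformly sub-Gaussian. The noise $\xi\sim N(0,\Sigma)$ is independent of $W$, and the same known $\Sigma\succ0$ is used in all models compared. This design satisfies (B1) for large $\Lambda$.

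A law $\pi$ on the unit ball of $\mathbb R^d$ is *regular* if its draws have allowed support and, for each facet $F$, it has a nonzero absolutely continuous component on $\mathbb R^F$. It is *sign-symmetric* if it is invariant under each coordinate sign change. For example, choose $r$ targets uniformly and give them independent effects uniform on $[-r^{-1/2},r^{-1/2}]$.

Let $\mathbb P_{M,\pi}$ be the law of the whole sample in the reference design when the vectors $\sqrt K\,\Gamma_k/g$ are drawn once, independently, from $\pi$.

## 3 THRESHOLDS

### 3.1 Forbidden moments determine what can be rejected

Consider a rival total-effect matrix $M'$ with $M=M'Q$. An instrument effect $\gamma$ has coordinates $Q\gamma$ in the rival's basis. Define the *order* of the rival by

$$\nu=\min\bigl\{\deg\alpha:\ \mathrm{supp}\,\alpha\notin\Delta,\ \ \mathbb E_\pi(Q\gamma)^\alpha\ne0\bigr\},\tag{2}$$

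where $\alpha\in\mathbb N^d$ and $\deg\alpha=\sum_i\alpha_i$.

If $\nu$ is finite, then $2\le\nu\le2h$. Indeed, for some minimal forbidden set $N$, the product $\prod_{i\in N}(Q\gamma)_i$ is not almost surely zero, so its square has positive mean.

**Proposition 1 (Moment matching).** *For each regular $\pi$ there is $\epsilon_0>0$ with the following property. If $\|Q-I\|\le\epsilon_0$ and $\nu<\infty$, then some regular law $\pi'$ with $\frac12\pi\le\pi'\le\frac32\pi$ has the same moments of degree below $\nu$ as $Q\gamma$, where $\gamma\sim\pi$.*

**Proposition 2 (Information inequality).** *Let $\pi_0,\pi_1$ be laws on the unit ball of $\mathbb R^p$ with equal moments of degree below $\nu$. Let $A=[a_1,\dots,a_K]\in\mathbb R^{n\times K}$ satisfy $\|A\|\le1/2$. Let $P_b$ be the law of $\sum_ka_k\otimes\vartheta_k+G$, where the $\vartheta_k$ are i.i.d. from $\pi_b$ and $G$ is an independent standard Gaussian vector. Then*

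$$\mathrm{TV}(P_0,P_1)^2\le C_{\nu,p}\sum_{k,l}|\langle a_k,a_l\rangle|^\nu.$$

Appendices A.1 and A.2 contain the proofs. Together, the two propositions give the lower half of the next theorem.

**Theorem 3 (Exact threshold for a nearby rival).** *Fix a regular $\pi$ and a rival $M'$ of finite order $\nu$ with $\|Q-I\|\le\epsilon_0$. In the reference design, let the null hypothesis consist of $M'$ with any $\Gamma$ that satisfies (B3) and $\max_k|\Gamma_k|\le g/\sqrt K$. Let the alternative be $\mathbb P_{M,\pi}$.*

*(a) If $\rho_\nu\to\infty$, some test has both error probabilities tending to zero, uniformly over the null.*

*(b) Suppose $\rho_\nu\to0$, and either $\nu\ge3$ or $n\ge K$. Then $\mathrm{TV}(\mathbb P_{M,\pi},\mathbb P_{M',\pi'})\to0$ for the law $\pi'$ of Proposition 1. Hence the power of any test exceeds its size by at most $o(1)$.*

The proof is in Appendix A.3. The rival is fixed and does not approach the truth as $K$ grows.

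### 3.2 Edges, reversals, and recovery

An edge $j\to i$ is *covered* if $\mathrm{pa}(i)=\mathrm{pa}(j)\cup\{j\}$. If its weight is $b$, define its *reversal* by $I-B'=Q(I-B)$, where $Q$ changes only two coordinates:

$$(Q\gamma)_i=\gamma_i+b\gamma_j,\qquad (Q\gamma)_j=\frac{\gamma_j-b\gamma_i}{1+b^2}.\tag{3}$$

Then $B'$ is acyclic and has the edge $i\to j$ with weight $b/(1+b^2)$.

**Proposition 4 (Orders).** *Let $\pi$ be regular and let $M'=L(I-B')^{-1}$.*

*(a) For $\Delta_r$, every rival has order at least $r+1$.*

*(b) Let $\pi$ be sign-symmetric. Suppose $B'$ differs from $B$ exactly in entry $(i,j)$, where $i\neq j$ is not an ancestor of $j$. Let $t$ be row $j$ of $(I-B)^{-1}$. Then*

$$\nu=2\min\{|F|:\ F\in\Delta,\ \ F\cup\{i\}\notin\Delta,\ \ t_F\ne0\}.$$

*For $\Delta_r$, this equals $2r$.*

*(c) For $\Delta_r$ and a sign-symmetric, exchangeable $\pi$, the reversal of any covered edge has order $2r+2$.*

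Part (b) extends the exclusion restriction. An instrument that hits every node of $F$ cannot hit $i$, and $F$ contains a node with a nonzero total effect on $j$. The smallest such $F$ determines the cost of testing the edge. Appendix A.4 gives the proof.

**Theorem 5 (Recovery threshold).**

*(a) Suppose $\rho_{2h}\to\infty$. For every peelable $(B,L)$, the procedure of Section 4 returns the latent DAG with probability tending to one. It also estimates $(B,L)$ consistently, up to permutation and scaling. Both statements hold uniformly over $\Gamma$ and distributions satisfying (B1)–(B4).*

*(b) Let $d\ge3$, $1\le r<d$, and $\Delta=\Delta_r$. Let $\pi$ be regular, sign-symmetric and exchangeable. For suitable $p,s,q$, there are peelable $(B,L)$ and $(B',L)$ with non-isomorphic DAGs, and a regular $\pi'$, such that*

$$\rho_{2r+2}\to0\quad\Longrightarrow\quad\mathrm{TV}(\mathbb P_{M,\pi},\mathbb P_{M',\pi'})\to0.$$

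*In that regime, for a large enough constant $\Lambda$, every DAG estimator has worst-case error probability at least $1/2-o(1)$ over these two representations under (B1)–(B4).*

*Proof sketch.* A nonnegative form of degree $2h$ vanishes exactly on the effects that a candidate matrix allows. Its sum over weak instruments can be estimated without bias, and coverage turns a small sum into an accurate estimate of $M$. For (b), we reverse the first edge of a chain and apply Theorem 3 and Proposition 4(c). Full proofs are in Appendices A.5 and A.6. □

Since $h=r+1$ for $\Delta_r$, the two parts match. Two further consequences follow.

First, a regular law may give any probability below one to single-target effects. An arbitrarily small fixed fraction of $r$-target instruments therefore suffices for the lower bound, although the edge weight used depends on that fraction.

Second, a large number of targets need not be costly. Suppose the latent variables are paired, and the only restriction is that no instrument hits both members of a pair. Instruments may then have $d/2$ targets, but $h=2$, so $\kappa\gg K^{3/4}$ suffices.

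### 3.3 Worked example: an orientation that first appears in sixth moments

Take $d=3$ and $r=2$, with uniformly random target pairs and independent symmetric uniform effects. The truth is $1\to2\to3$, with a small first coefficient $b$. The rival is the fork $1\leftarrow2\to3$ given by (3). In its coordinates $x=Q\gamma$, the fork requires $x_1x_2x_3=0$ for every instrument.

Two thirds of the instruments violate this requirement:

- Targets $\{1,3\}$ give $x_1x_2=b\gamma_1^2/(1+b^2)$.
- Targets $\{2,3\}$ give $x_1x_2=-b\gamma_2^2/(1+b^2)$.

These contributions cancel in $\mathbb E\,x_1x_2x_3^2$. Every other forbidden moment of degree at most five vanishes by sign symmetry. At degree six, $\mathbb E(x_1x_2x_3)^2>0$.

Thus the threshold for rejecting the fork is $K^{5/6}$. By Proposition 4(b), the threshold for rejecting deletion of the same edge is $K^{3/4}$.

## 4 A SAMPLE PROCEDURE THAT ATTAINS THE THRESHOLD

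Call $H\in\mathbb R^{p\times d}$ a *candidate* if its singular values lie in $[1/\Lambda,\Lambda]$. Its allowed effects are $\mathcal A(H)=\{H\gamma:\mathrm{supp}\,\gamma\in\Delta\}$. For $z\in\mathbb R^p$, put $x=H^+z$ and

$$\Phi_H(z)=|z-Hx|^{2h}+\sum_{N\text{ minimal forbidden}}|x|^{2h-2|N|}\prod_{i\in N}x_i^2.$$

This nonnegative form vanishes on $\mathcal A(H)$. We identify it with its symmetric coefficient tensor, whose norm is bounded uniformly over candidates.

> **Pooled-moment peeling.** Input: the sample and $d,\Delta,\Lambda,g,s,q$. Set $\nu=2h$, $J=\nu-2$, $\rho=\rho_\nu$, and $\tau=(\rho K^{1/\nu})^{1/(2J)}$.
>
> 1. Split the sample into $2J-1$ pilot folds and $\nu$ main folds of equal size, discarding any remainder. In each fold, let $\hat z_k$ be $\sqrt n$ times the average of $XW_k$.
> 2. Let $S$ contain the instruments with $|\hat z_k|>\tau$ in at least $J$ pilot folds.
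> 3. From the main folds, form $\widehat{\mathcal T}=\sum_{k\notin S}\hat z_k^{(1)}\otimes\dots\otimes\hat z_k^{(\nu)}$.
> 4. Let $\widehat M$ minimize, over candidates $H$,
> $$\frac1\kappa\sum_{k\in S}\mathrm{dist}\bigl(\hat z_k^{(1)},\mathcal A(H)\bigr)^2+\frac{|\langle\Phi_H,\widehat{\mathcal T}\rangle|}{\kappa^hK^{1-h}}.$$
> 5. Peel $\widehat M$. Accept a fit $(T,\beta)$ when $|\beta|\le\log\rho$ and $\widehat m_j-\widehat M_T\beta$ is within $1/\log\rho$ of an $s$-sparse vector. Return $\widehat B$ and $\widehat L=\widehat M(I-\widehat B)$.

The first term in Step 4 is a clustering loss for individually visible instruments. The second term pools the remaining instruments without assigning them targets.

## 5 RELATED WORK

**Instruments for latent graphs.** The model and the peeling stage are due to Anonymous (2027). Ni (2026) proves graph consistency for the same equations with fixed $K$ and single-target instruments. That work extends identification to multi-target instruments when a known single-target subset covers all latent variables. Theorem 5 uses a known pattern and (B4) instead of such a subset, lets $K$ grow, and has a matching lower bound for $\Delta_r$.

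**Weak instruments and higher moments.** Sample splitting is a standard correction for many-instrument bias (Angrist & Krueger, 1995). O'Connor & Price (2018) and Mo & Zhao (2026) use fourth moments of genetic effects to study causal direction, so the appearance of degree four at $r=1$ is expected. Mesters & Zwiernik (2024) identify mixing matrices from zeros in moment tensors. Our contribution is the exact dependence on $r$ and, for individual edges, on the target pattern.

**Moment matching and sparse coding.** Moment-matching lower bounds are classical (Lepski et al., 1999). The principle that the first differing moment controls a high-noise problem is central to multi-reference alignment (Bandeira et al., 2020). The closest work to Proposition 2 is Fan et al. (2026), who use matched priors to show that learning a regression prior has sample complexity $K^{1-o(1)}$.

Our proof of Proposition 2 combines three known devices: Gaussian smoothing to gain log-concavity (Bauerschmidt & Bodineau, 2019), the recursion for Appell polynomials, and a Meyer-type divergence bound (Nualart, 2006). Fitting subspaces by vanishing polynomials comes from Vidal et al. (2005). Lemma 7 adapts dictionary-uniqueness arguments (Aharon et al., 2006; Garfinkle & Hillar, 2019).

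## 6 DISCUSSION

IV-CRL's single-target assumption can be relaxed to any known bound $r<d$ when target sets are well covered. The minimax exponents for $r=1,2,3,\dots$ are $3/4,\,5/6,\,7/8,\dots$. They approach one, the scale at which individual instruments become visible, so the gain from pooling shrinks as $r$ grows.

The results are asymptotic, with fixed $d$ and $p$. The estimator uses the scale $g$, and we make no claim about the cost of its global minimization. Proposition 4(b)–(c) depends on symmetry of the effect law. For patterns other than $\Delta_r$, we determine local thresholds and an upper bound for recovery, but not the exact minimax exponent.

## A PROOFS

### A.1 Moment matching

*Proof of Proposition 1.* The monomials of degree below $\nu$ with allowed support are linearly independent in $L^2(\pi)$. Indeed, a combination that vanishes almost surely vanishes identically on each facet plane, and every allowed monomial is supported in some facet.

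Their Gram matrix is therefore invertible. So they have a unique linear combination $w$ such that

$$\mathbb E_\pi[w(\gamma)\gamma^\alpha]=\mathbb E_\pi(Q\gamma)^\alpha-\mathbb E_\pi\gamma^\alpha\tag{4}$$

for all allowed $\alpha$ of degree below $\nu$. For forbidden $\alpha$ of degree below $\nu$, both sides of (4) are zero by (2).

The right side is $O(\|Q-I\|)$, and $\nu\le2h$. Hence $|w|\le1/2$ on the unit ball if $\epsilon_0(\pi)$ is small enough. Take $\pi'=(1+w)\pi$. The case $\alpha=0$ of (4) shows that $\pi'$ has mass one. □

### A.2 The information inequality

*Proof of Proposition 2.* Constants in this proof depend only on $\nu$, $p$, and the number of derivatives taken.

**Step 1: smoothing.** Add independent $N(0,2I)$ noise to each $\vartheta_k$, and replace $G$ by $G/\sqrt2$. The total noise covariance becomes $(2AA^{\mathsf T}+I/2)\otimes I\preceq I$. The original observation can be obtained by adding further independent noise, so this change cannot decrease total variation.

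Multiply the observation by $\sqrt2$ and absorb that factor into the $a_k$. It now suffices to treat

$$Y=\mathbf Ax+G,\qquad \mathbf A=A\otimes I_p,\qquad\|\mathbf A\|\le1.$$

The blocks $x_k$ are i.i.d. with density $\mu_b=\pi_b*\varphi$, where $\varphi$ is the $N(0,2I)$ density.

For $t\in[0,1]$, put $\mu_t=(1-t)\mu_0+t\mu_1$, and let $f=f_t=e^{-V}$ be the corresponding density of $Y$. The mixing law of $\mu_t$ lies in the unit ball, so

$$-\nabla^2\log\mu_t=\tfrac12I-\tfrac14\mathrm{Cov}(\vartheta_k\mid x_k)\succeq\tfrac14I.$$

The posterior $\Pi_y$ of $x$ given $Y=y$ inherits this bound. The Brascamp–Lieb inequality (1976) then gives

$$\mathrm{Var}_{\Pi_y}\psi\le4\int|\nabla\psi|^2\,d\Pi_y.\tag{5}$$

**Step 2: derivatives of posterior means.** Let $\psi$ have at most exponential growth, and put $u(y)=\int\psi\,d\Pi_y$. We claim that

$$|\nabla^ju(y)|^2\le4^j(j!)^2\,\mathrm{Var}_{\Pi_y}\psi\qquad(j\ge1).\tag{6}$$

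The density of $\Pi_{y+z}$ relative to $\Pi_y$ is

$$E_z(x)=e^{\langle z,\mathbf Ax\rangle}\Big/\int e^{\langle z,\mathbf Ax'\rangle}\,d\Pi_y(x').$$

Let $R_j(x)=\nabla_z^jE_z(x)|_{z=0}$. Then $R_0=1$ and $\nabla^ju=\int\psi R_j\,d\Pi_y$. For $j\ge1$, the tensor $R_j$ has mean zero under $\Pi_y$.

Since $\nabla_xE_z=\mathbf A^{\mathsf T}z\,E_z$, every symmetric $j$-tensor $U$, with slices $U_i$, satisfies

$$\nabla_x\langle U,R_j\rangle=j\,\mathbf A^{\mathsf T}\bigl(\langle U_i,R_{j-1}\rangle\bigr)_i.$$

By (5) and induction, $\int\langle U,R_j\rangle^2d\Pi_y\le4^j(j!)^2|U|^2$. Cauchy–Schwarz proves (6).

We also have $\nabla V(y)=y-\int\mathbf Ax\,d\Pi_y$. Thus $\nabla^2V=I-\mathrm{Cov}_{\Pi_y}(\mathbf Ax)\preceq I$. Applying (5) and (6) to $\psi=\langle v,\mathbf Ax\rangle$ gives, for every fixed vector $v$,

$$|\nabla^j\langle v,\nabla V\rangle|\le C|v|\qquad(j\ge1).\tag{7}$$

The posterior is strongly log-concave, with mean Lipschitz in $y$. Hence the posterior means used below, and their derivatives, grow at most exponentially. Since $f$ has Gaussian tails, the integrations by parts below have no boundary terms.

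**Step 3: a divergence bound.** For a tensor field $\mathcal F$, let

$$\delta\mathcal F=-f^{-1}\mathrm{div}(f\mathcal F)=-\sum_a\partial_a\mathcal F_a+\sum_a(\partial_aV)\mathcal F_a,$$

acting on one index. Put $\|\mathcal F\|_{(j)}^2=\sum_{i\le j}\int|\nabla^i\mathcal F|^2f$.

For a vector field, two integrations by parts give

$$\int(\delta\mathcal F)^2f=\int\Bigl(\sum_{a,b}\partial_a\mathcal F_b\,\partial_b\mathcal F_a+\langle\nabla^2V\,\mathcal F,\mathcal F\rangle\Bigr)f\le\|\mathcal F\|_{(1)}^2.$$

Summing over the remaining indices extends this bound to tensor fields.

By the Leibniz rule, $\nabla^j\delta\mathcal F-\delta\nabla^j\mathcal F$ is a sum of $2^j-1$ terms. Up to the order of indices, each has the form $\sum_a\nabla^i(\partial_aV)\otimes\nabla^{j-i}\mathcal F_a$ with $i\ge1$. Fix all indices of $\nabla^{j-i}\mathcal F$ except $a$ and apply (7). This bounds the term pointwise by $C|\nabla^{j-i}\mathcal F|$. Therefore

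$$\|\delta\mathcal F\|_{(j)}\le C\|\mathcal F\|_{(j+1)},\qquad\text{and so}\qquad\|\delta^\nu\mathcal F\|_{(0)}\le C\|\mathcal F\|_{(\nu)}.\tag{8}$$

**Step 4: the score.** Expand $\varphi(x-v)$ in $v$ with integral remainder. The terms of degree below $\nu$ cancel between the two priors. This leaves $\mu_1-\mu_0=(-1)^\nu\sum_{\deg\alpha=\nu}\partial^\alpha w_\alpha$, where

$$w_\alpha(x)=\frac{\nu}{\alpha!}\int\!\!\int_0^1(1-\sigma)^{\nu-1}v^\alpha\varphi(x-\sigma v)\,d\sigma\,(\pi_1-\pi_0)(dv).$$

For $v,v'$ in the unit ball, $\varphi(x-v)/\varphi(x-v')\le e^{|x|+1/4}$. Thus $\psi_\alpha=w_\alpha/\mu_t$ is at most $Ce^{|x|}$ in absolute value, and $\int\psi_\alpha^2\mu_t\le C$.

Let $u_{k\alpha}(y)=\int\psi_\alpha(x_k)\,d\Pi_y$. Jensen's inequality and (6) give $\|u_{k\alpha}\|_{(\nu)}\le C$.

Now differentiate the product prior in $t$ and integrate by parts in $x_k$. On the Gaussian likelihood, a derivative in coordinate $i$ of $x_k$ equals minus the derivative in $y$ along $a_k\otimes e_i$. If $i_1,\dots,i_\nu$ lists $\alpha$ with multiplicity, we obtain

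$$\frac{\partial_tf}{f}=\sum_{\deg\alpha=\nu}\delta^\nu\mathcal F_\alpha,\qquad\mathcal F_\alpha=\sum_ku_{k\alpha}\bigotimes_{b=1}^\nu(a_k\otimes e_{i_b}).$$

Moreover,

$$|\nabla^j\mathcal F_\alpha|^2=\sum_{k,l}\langle a_k,a_l\rangle^\nu\,\langle\nabla^ju_{k\alpha},\nabla^ju_{l\alpha}\rangle.$$

Cauchy–Schwarz and (8) give $\int(\partial_tf)^2/f\le C\sum_{k,l}|\langle a_k,a_l\rangle|^\nu$. The proposition follows from

$$2\,\mathrm{TV}\le\int_0^1\Bigl(\int(\partial_tf)^2/f\Bigr)^{1/2}dt.\qquad\square$$

### A.3 The threshold for a nearby rival

Write $z_k=\sqrt n\,\theta_k$ and $\lambda=\kappa/K$, so that $K\lambda^\nu=\rho_\nu^\nu$. Split the sample into a fixed number of folds and define $\hat z_k^{(b)}$ as in Section 4.

**Lemma 6 (Split products).** *Under (B1) and (B2), the errors $e_k^{(b)}=\hat z_k^{(b)}-z_k$ are centered, and their joint covariance in each fold is at most $CI$. For every nonrandom $\mathcal I\subseteq[K]$,*

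$$\mathbb E\Bigl|\sum_{k\in \mathcal I}\bigl(\hat z_k^{(1)}\otimes\dots\otimes\hat z_k^{(\nu)}-z_k^{\otimes\nu}\bigr)\Bigr|^2\le C\sum_{k\in \mathcal I}(1+|z_k|)^{2\nu-2}.$$

*Proof.* We have $\mathbb E\,XW_k=\theta_k$. For $U\in\mathbb R^{p\times K}$, Minkowski's inequality gives $\mathbb E|UW|^4\le\Lambda|U|^4$. In particular $\mathbb E|X|^4\le C$. Hence $\mathbb E(X^{\mathsf T}UW)^2\le C|U|^2$, which proves the covariance bound.

Expand one entry of the tensor. Each term has the form $\sum_kc_k\prod_{b\in\mathcal B}e^{(b)}_{k,i_b}$, with $\mathcal B\ne\varnothing$ and $|c_k|\le|z_k|^{\nu-|\mathcal B|}$. By independence of the folds, its second moment is $c^{\mathsf T}\Omega c$, where $\Omega$ is the entrywise product of $|\mathcal B|$ covariance matrices. This product is a principal submatrix of their Kronecker product, so $\|\Omega\|\le C$. □

*Proof of Theorem 3(a).* Let $\alpha$ attain (2), list it as $i_1,\dots,i_\nu$, and put $c=\mathbb E_\pi(Q\gamma)^\alpha\ne0$. Use the statistic

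$$\sum_k\prod_{b=1}^\nu\bigl(M'^+\hat z_k^{(b)}\bigr)_{i_b}.$$

Its mean is zero under the null. Under the alternative, its mean given $\Gamma$ is $K\lambda^{\nu/2}(c+o_P(1))$.

In both cases, Lemma 6 bounds its variance given $\Gamma$ by $CK(1+\lambda)^{\nu-1}$. Dividing by $K^2\lambda^\nu$ gives at most $C(\rho_\nu^{-\nu}+\kappa^{-1})$, which tends to zero. Reject when the absolute value of the statistic exceeds $|c|K\lambda^{\nu/2}/2$. □

*Proof of Theorem 3(b).* Condition on the instruments, whose law is the same in both models, and whiten $X$ by $\Sigma^{-1/2}$. Let $\mathbf w_k\in\mathbb R^n$ hold the observed values of instrument $k$.

Choose a constant $R\ge\max(\|\Sigma^{-1/2}M\|,\|\Sigma^{-1/2}M'\|)$. The data have the form in Proposition 2 with $a_k=Rg\,\mathbf w_k/\sqrt K$. The two priors are the laws of $\Sigma^{-1/2}M'Q\gamma/R$ and $\Sigma^{-1/2}M'\gamma'/R$, where $\gamma\sim\pi$ and $\gamma'\sim\pi'$. Their moments of degree below $\nu$ agree by Proposition 1.

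To meet the norm condition, divide the instruments into a fixed number $J_0$ of nearly equal blocks. An $n\times k$ matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C(\sqrt n+\sqrt k)$ with probability at least $1-2e^{-k}$ (Vershynin, 2018, Theorem 4.4.5). With probability tending to one, every block of $A$ therefore has norm at most $C(\sqrt\lambda+J_0^{-1/2})$. Since $\lambda\to0$, this is at most $1/2$ for suitable $J_0$ and large $K$.

Switch the prior one block at a time. At each switch, the other blocks add an independent term with a common law, which cannot increase total variation. Proposition 2 and the triangle inequality give

$$\mathrm{TV}(\mathbb P_{M,\pi},\mathbb P_{M',\pi'})\le o(1)+C\Bigl(\mathbb E\sum_{k,l}|\langle a_k,a_l\rangle|^\nu\Bigr)^{1/2}.$$

The diagonal terms sum to at most $CK\lambda^\nu=C\rho_\nu^\nu$.

For $k\ne l$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|\langle\mathbf w_k,\mathbf w_l\rangle|^\nu\le Cn^{\nu/2}$. So the off-diagonal terms sum to at most $C\rho_\nu^\nu Kn^{-\nu/2}$.

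- If $n\ge K$, this is at most $C\rho_\nu^\nu$.
- If $\nu\ge3$, then $n\ge\kappa=\rho_\nu K^{1-1/\nu}$ bounds it by $C\rho_\nu^{\nu/2}K^{(3-\nu)/2}$.

Both bounds tend to zero. Finally, every $\Gamma$ drawn from $\pi'$ belongs to the null. □

### A.4 Computing the orders

*Proof of Proposition 4.* Part (a) holds because a forbidden monomial contains at least $r+1$ variables.

For (b), write $B'=B+\beta e_ie_j^{\mathsf T}$. Then $Q=(I-B')(I-B)^{-1}$ changes only coordinate $i$, replacing it by $\gamma_i-\beta\langle t,\gamma\rangle$. The stated minimum exists, because $t_j=1$ and some facet contains $j$ but not $i$.

Let $\alpha$ be forbidden with $\mathbb E(Q\gamma)^\alpha\ne0$. Then $\alpha_i\ge1$, since otherwise the monomial is $\gamma^\alpha=0$. Whenever all other coordinates in $\mathrm{supp}\,\alpha$ are nonzero, the pattern forces $\gamma_i=0$. Hence, almost surely,

$$(Q\gamma)^\alpha=(-\beta\langle t,\gamma\rangle)^{\alpha_i}\prod_{u\ne i}\gamma_u^{\alpha_u}.$$

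Some monomial in this expansion has nonzero mean. Its exponents are all even, and its support $F$ is allowed. Also $t_F\ne0$, and $F\cup\{i\}\supseteq\mathrm{supp}\,\alpha$ is forbidden. Since $\deg\alpha\ge2|F|$, this proves the lower bound on $\nu$.

Conversely, take a minimizing $F$ and $l\in F$ with $t_l\ne0$. At $x=Q\gamma$, the forbidden monomial $x_ix_l\prod_{u\in F\setminus\{l\}}x_u^2$ has mean

$$-\beta t_l\,\mathbb E\prod_{u\in F}\gamma_u^2\ne0.$$

Its degree is $2|F|$. For $\Delta_r$, every admissible $F$ has size $r$.

For (c), let $\alpha$ be forbidden with degree at most $2r+1$. By sign symmetry, its mean is zero unless $\alpha_i+\alpha_j$ and all other exponents are even. Since at least $r+1$ variables occur, the only remaining case is $\alpha_i=\alpha_j=1$. By (3),

$$(1+b^2)(Q\gamma)_i(Q\gamma)_j=(1-b^2)\gamma_i\gamma_j+b(\gamma_j^2-\gamma_i^2).$$

By sign symmetry and exchangeability, this has mean zero given the other coordinates. Hence $\nu\ge2r+2$.

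On a facet containing $j$ but not $i$, the vector $Q\gamma$ has $r+1$ nonzero coordinates with positive probability. Their squared product shows that $\nu\le2r+2$. □

### A.5 Recovery

**Lemma 7 (Stability).** *Assume (B2)–(B4). Let a candidate $H$ satisfy $\sum_k\mathrm{dist}(\theta_k,\mathcal A(H))^2\le\epsilon^2g^2$, with $\epsilon$ below a small constant. Then $\|H-MPD\|\le C\epsilon$ for a permutation matrix $P$ and a diagonal $D$ with $1/C\le|D_{jj}|\le C$.*

*Proof.* Fix a facet $F$. For each facet $F'$, let $R_{F'}$ be $M_F$ projected onto the orthogonal complement of $\mathrm{span}\,H_{F'}$. Let $v_{F'}$ be a leading right singular vector of $R_{F'}$. If $\Gamma_k$ is supported in $F$, then

$$\mathrm{dist}(\theta_k,\mathcal A(H))\ge\min_{F'}\|R_{F'}\|\cdot\min_{F'}|\langle v_{F'},\Gamma_k\rangle|.$$

By (B4), some facet $\sigma(F)$ has $\|R_{\sigma(F)}\|\le\sqrt\Lambda\,\epsilon$. For small $\epsilon$, this forces $|\sigma(F)|\ge|F|$.

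If the sizes are equal, the unit vectors of either span are within $C\epsilon$ of the other span. No other facet can then have the same image. Such a facet contains some $l\notin F$, and $m_l$ is at distance at least $1/\Lambda$ from $\mathrm{span}\,M_F$. Descending induction on facet size now shows that $\sigma$ is a size-preserving bijection.

A vector within $C\epsilon$ of several spans of columns of $H$ is within $C'\epsilon$ of the span of their common columns. This follows by applying $H^+$, and the same statement holds for $M$.

Apply it first to $m_j$. This shows that $\bigcap_{F\ni j}\sigma(F)$ contains some index $i$. Column $i$ of $H$ is then within $C\epsilon$ of $\mathrm{span}\,M_F$ for every facet $F\ni j$. Since $\Delta$ is separating, that column is within $C\epsilon$ of the line through $m_j$.

By the singular-value bounds, distinct $j$ give distinct $i$, and the scale factors are bounded above and below. □

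*Proof of Theorem 5(a).* We use the notation of Section 4. We may assume $\rho\ge1$. By (B2), $\sum_k|z_k|^2\le C\kappa$.

**Screening.** Chebyshev's inequality and independence of the pilot folds give

$$\Pr(k\in S)\le C\tau^{-2J}\ \text{ if }|z_k|\le\tau/2,\qquad\Pr(k\notin S)\le C|z_k|^{-2J}\ \text{ if }|z_k|\ge2\tau.$$

At most $C\kappa/\tau^2$ instruments have $|z_k|>\tau/2$. Also, $|z_k|^{2J}\Pr(k\notin S)\le C\tau^{2J}$ for every $k$. Using $2\nu-2=2J+2$ and $\tau^{2J}\kappa=\rho^2K$, we obtain

$$\frac{\mathbb E|S|}{\kappa}\le C(\tau^{-2}+\rho^{-2}),\qquad\mathbb E\sum_{k\notin S}(1+|z_k|)^{2\nu-2}\le C\rho^2K.\tag{9}$$

**The objective.** Put $\mathcal T=\sum_{k\notin S}z_k^{\otimes\nu}$ and

$$\mathcal E=\frac1\kappa\sum_{k\in S}|e_k^{(1)}|^2+\sup_H\frac{|\langle\Phi_H,\widehat{\mathcal T}-\mathcal T\rangle|}{\kappa^hK^{1-h}}.$$

The main folds are independent of $S$, and $\kappa^hK^{1-h}=\rho^h\sqrt K$. Lemma 6 and (9) give

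$$\mathbb E\,\mathcal E\le C(\tau^{-2}+\rho^{-2}+\rho^{1-h})\le C\rho^{-1/J}.$$

The true $M$ has objective value at most $\mathcal E$, and so does the minimizer. By the triangle inequality,

$$\sum_{k\in S}\mathrm{dist}(z_k,\mathcal A(\widehat M))^2\le4\kappa\mathcal E,\qquad\sum_{k\notin S}\Phi_{\widehat M}(z_k)\le2\kappa^hK^{1-h}\mathcal E.\tag{10}$$

**From the form to distances.** Given a candidate $H$ and a vector $z$, sort the coordinates of $x=H^+z$ by decreasing magnitude. Let $u$ be the last index of the shortest forbidden initial segment.

Keeping only the earlier coordinates shows that $\mathrm{dist}(z,\mathcal A(H))\le|z-Hx|+\Lambda\sqrt d\,|x_u|$. The segment contains a minimal forbidden set, whose term in $\Phi_H$ is at least $|x_u|^{2h}$. Hence

$$\mathrm{dist}(z,\mathcal A(H))^{2h}\le C\,\Phi_H(z).$$

Hölder's inequality and (10) now give

$$\sum_{k\notin S}\mathrm{dist}(z_k,\mathcal A(\widehat M))^2\le CK^{1-1/h}\bigl(\kappa^hK^{1-h}\mathcal E\bigr)^{1/h}=C\kappa\,\mathcal E^{1/h}.$$

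By Markov's inequality, $\mathcal E\le\rho^{-1/(2J)}$ with probability tending to one, uniformly. On this event, Lemma 7 applies to $\widehat M$ with $\epsilon=C\rho^{-1/(4Jh)}$.

**Peeling.** Population peeling commutes with permuting and rescaling columns. Consider each of the finitely many choices of $j$, $T$, and a set of $s$ discarded rows. On the retained rows, $m_j$ either lies in $\mathrm{span}\,M_T$ or has a fixed positive distance from it.

For $|\beta|\le\log\rho$, replacing $MPD$ by $\widehat M$ changes the residual by $O(\epsilon\log\rho)=o(1/\log\rho)$. For large $\rho$, Step 5 therefore accepts exactly the choices that admit a population fit. It thus returns the true child sets.

On the retained rows of any accepted fit to the true children, $M_T$ is injective. Otherwise the population coefficients would not be unique. Hence the estimated coefficients converge, and so does $\widehat L$. □

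### A.6 The minimax lower bound

*Proof of Theorem 5(b).*

**Loadings.** For each $i<j$, give $L$ the four rows $(e_i+ce_j)^{\mathsf T}$ with $c=1,2,3,4$. No measurement is pure. Set $s=4(d-1)$, the number of nonzeros in each column, and set $q=2$.

If $v$ has $a\ge2$ nonzero coordinates, then

$$\|Lv\|_0\ge4a(d-a)+3\binom a2>s.$$

The last inequality holds at $a=2$ and $a=d$ because $d\ge3$, and in between by concavity. So $L$ has full column rank, and the only $s$-sparse vectors in its span are multiples of its columns.

**Peelability.** We show that $(B,L)$ is peelable for every acyclic $B$ with out-degree at most two. By induction, suppose the resolved set contains the children of all its members. Let $j$ be unresolved, let $\beta\in\mathbb R^d$ be supported on resolved nodes, and suppose $M(e_j-\beta)$ is $s$-sparse. Then

$$e_j-\beta=c(e_i-Be_i)$$

for some $i$ and some $c\ne0$.

If $i\ne j$, coordinate $i$ shows that $i$ is resolved, and coordinate $j$ shows that $j$ is a child of $i$. This is a contradiction. Thus $i=j$, $c=1$, and $\beta=Be_j$. The true fit is the only fit, and it becomes available once the children of $j$ are resolved.

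**The two models.** Let $B$ be the chain $1\to2\to\dots\to d$, with first weight $b\neq0$ and all other weights $1/2$. Let $B'$ be the reversal of its first edge. The two DAGs have maximum out-degrees one and two, so they are not isomorphic.

Fix $b$ small enough that $\|Q-I\|\le\epsilon_0$. By Proposition 4(c), the order is $2r+2\ge4$. Theorem 3(b) gives the total-variation claim.

**Membership in the class.** Conditions (B1)–(B3) hold for large $\Lambda$. For each facet $F$, regularity makes

$$\mathbb E_\pi\Bigl[\mathbf 1\{\mathrm{supp}\,\gamma\subseteq F\}\min_i\langle v_i,\gamma\rangle^2\Bigr]$$

positive. This expectation is continuous in the unit vectors $v_i$, so it has a positive minimum. The same holds for $\pi'\ge\pi/2$.

The integrands are bounded and uniformly Lipschitz in the $v_i$, so the law of large numbers holds uniformly. For large $\Lambda$, (B4) therefore holds with probability tending to one under both effect laws.

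Under the two mixtures, the error probabilities of any DAG estimator sum to at least $1-\mathrm{TV}=1-o(1)$. Hence, for one of the two representations, some $\Gamma$ satisfying (B2)–(B4) has error probability at least $1/2-o(1)$. □
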